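# The price of nonlinearity for multi-step inertial methods: a cube-root law for strongly monotone problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let the Jacobians of a Lipschitz mapping $f$ have numerical range in a known compact convex subset $K$ of the open right half-plane, with condition number $\kappa$. For affine $f$, the optimal exponential rate of inertial methods with constant coefficients is the Green function value $g_K$. We study what nonlinearity costs when any number of inertial terms is allowed. For every $K$ with $\kappa$ above an absolute constant, we construct a constant-coefficient algorithm that solves $0\in\partial h(x)+f(x)$, with $h$ convex, globally and in every finite dimension at rate
$$g_K\exp\big(-C(\log\kappa)^{1/3}(\log\log\kappa)^{2/3}\big).$$
Conversely, there are sets $K$ for which every constant-coefficient method with one evaluation per step and rate $g_K\exp(-c(\log\kappa)^{1/3})$ on linear problems has a cycle on a smooth nonlinear problem. For this class of methods, the worst-case loss is therefore $\exp((\log\kappa)^{1/3+o(1)})$.

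*Key words and phrases:* variational inclusion, multi-step inertial method, numerical range, Green function, optimal rate.

## 1. Introduction

Let $H$ be a finite-dimensional real Hilbert space, let $A:H\to2^H$ be maximal monotone, and let $f:H\to H$ be monotone and Lipschitz. The variational inclusion problem asks for $x^*$ with
$$0\in A(x^*)+f(x^*).\tag{1.1}$$
We write $J^A_\lambda=(I+\lambda A)^{-1}$.

In 1964, Polyak [15] introduced inertia, and in 2001 Alvarez and Attouch [2] brought it to monotone inclusions. In 2024, Suantai, Cholamjiak, Inkrong and Kesornprom [18] combined a contraction algorithm for (1.1) with the double extrapolation
$$w_k=x_k+\eta_k(x_k-x_{k-1})+\delta_k(x_{k-1}-x_{k-2}).$$
Their aim was speed, but their theorem gives weak convergence without a rate. This leads to our question: how fast can an inertial method be on nonlinear problems if it may use as many extrapolation terms as it likes?

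The answer depends on how far $f$ is from a gradient. The numerical range of a real matrix $M$ is
$$W(M)=\{\langle Mu,u\rangle+\langle Mv,v\rangle+i(\langle Mv,u\rangle-\langle Mu,v\rangle):\ |u|^2+|v|^2=1\}.$$
Call $K\subset\{\operatorname{Re}z>0\}$ *admissible* if it is compact, convex, symmetric about the real axis, and not a point. Put
$$\mu=\min_K\operatorname{Re}z,\qquad L=\max_K|z|,\qquad\kappa=L/\mu.$$
Let $g_K$ be the value at $0$ of the Green function of $\mathbb C\setminus K$ with pole at infinity. Let $\mathcal F(K)$ consist of the Lipschitz mappings, in all finite dimensions, with $W(Df(x))\subset K$ almost everywhere. Every strongly monotone Lipschitz mapping belongs to some $\mathcal F(K)$.

For $A=0$, a *stationary inertial method* is a recursion
$$x_{k+1}=x_k+\sum_{j=1}^d\eta_j(x_{k+1-j}-x_{k-j})-\sum_{j=0}^d\lambda_jf(x_{k-j}),\tag{1.2}$$
with any finite $d$ and any real coefficients. It has *rate $\delta$* on a class if $|x_k-x^*|=O(e^{-\delta k})$ for every $f$ in the class and all starting points $x_{-d},\dots,x_0$.

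The affine case goes back to Niethammer and Varga [14] in 1983 and Eiermann, Niethammer and Varga [7] in 1985: the supremum of the rates is $g_K$. Sarlette [16] showed that a second inertial term does not help when $K$ is a real interval. In 2020, Azizian et al. [3] applied this theory to smooth games and obtained local acceleration. Green functions also underlie the recent results [6, 17] for linear problems.

Global convergence is a different matter. The optimal method for a real interval can cycle on nonlinear problems [8, 10]. In that case Nesterov's method [13] recovers $g_K$ up to a constant factor. In 2026, Lee, Ryu and Yun [9] extended acceleration to monotone operators using a decomposition into a gradient and a remainder.

In this paper only $f$ itself is evaluated, and we prove two results.

* For every admissible $K$ with large $\kappa$, a stationary method has rate at least $g_K\exp(-C(\log\kappa)^{1/3}(\log\log\kappa)^{2/3})$ on all of $\mathcal F(K)$. It also solves (1.1) when $A$ is a subdifferential (Theorem 3.1).
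* For certain $K$ with arbitrarily large $\kappa$, no method (1.2) has rate $g_K\exp(-c(\log\kappa)^{1/3})$ on $\mathcal F(K)$ (Theorem 4.1).

Thus nonlinearity costs less than any power of $\kappa$, but for stationary methods it can cost more than any power of $\log\kappa$.

The upper bound uses multipliers and homotopy [12, 19], exponential weights [4], a weighted extension in the spirit of [5], and the reflected step of [11]. Its main ingredient is an inequality localized to a band of frequencies. The lower bound follows the strategy of constructing cycles [8], using regularized maxima as in pluripotential theory. Our cycles lock together about $(\log\kappa)^{1/3}$ dyadic frequencies.

Section 2 collects preliminaries. Section 3 gives the algorithm and its analysis, and Section 4 gives the examples that limit all stationary methods. Sections 5 and 6 contain applications and conclusions.

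## 2. Preliminaries and lemmas

The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants. In Sections 2 and 3,
$$\mathcal L=\log\kappa,\qquad\ell=\mathcal L^{1/3}(\log\mathcal L)^{2/3},\qquad\epsilon=\ell/\mathcal L,\qquad\text{so that }\sqrt\epsilon\,\ell=\log\mathcal L.$$
We assume $\kappa\ge\kappa_0$ for a large absolute constant $\kappa_0$. In particular, $e^\ell$ dominates every fixed power of $\mathcal L$ that occurs below.

A mapping $G$ has *angle* $\theta\in[0,\pi/2]$ if $W(DG(x))$ always lies in the closed sector $|\arg z|\le\theta$. Then $N=DG(x)$ satisfies
$$\sin\theta\,(\langle Nu,u\rangle+\langle Nv,v\rangle)+\cos\theta\,(\langle Nu,v\rangle-\langle Nv,u\rangle)\ge0.\tag{2.1}$$
For $\sigma>0$ define
$$\theta(\sigma)=\max_{z\in K}\arg(z-\mu+\sigma),\qquad\alpha(\sigma)=2-\tfrac2\pi\theta(\sigma).$$
The function $\theta$ is continuous and nonincreasing, and $\theta(\sigma)\le L/\sigma$.

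**Lemma 2.1.** *If $G\in C^1$ has angle $\theta<\pi/2$ and $\langle DG(x)u,u\rangle\le L'|u|^2$, then*
$$\cos^2\theta\,|Gx-Gy|^2\le L'\langle Gx-Gy,x-y\rangle.$$

*Proof.* Let $N$ be the mean of $DG$ on $[x,y]$, with symmetric part $S$. By (2.1), $N=S^{1/2}(I+V)S^{1/2}$ with $V$ skew and $\|V\|\le\tan\theta$. Hence $|Nu|^2\le L'\sec^2\theta\,\langle Su,u\rangle$. □

We use the distortion theorem of Ahlfors in the following form.

**Lemma 2.2** ([1]). *Let $D\subset\mathbb C\setminus[0,\infty)$ be a simply connected domain, symmetric about the real axis and containing $(-\infty,0)$. Let $F$ map $D$ conformally onto the right half-plane, with $F(-r)$ increasing from $0$ to $\infty$. Let $\Theta(r)$ be the angular length of the arc of $D\cap\{|z|=r\}$ through $-r$. Then, for $r_1<r_2$,*
$$\log\frac{F(-r_2)}{F(-r_1)}\ge\pi\int_{r_1}^{r_2}\frac{dr}{r\Theta(r)}-4\pi.$$

**Lemma 2.3.** $\displaystyle\int_\mu^L\frac{d\sigma}{\sigma\alpha(\sigma)}\le\log\frac1{g_K}+C\ell.$

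*Proof.* Put $K_0=K-\mu$, so that $0\in K_0$. Let $\Phi_0$ be its exterior Riemann map, with positive derivative at infinity. Apply Lemma 2.2 to $D=\mathbb C\setminus(K_0\cup[0,\infty))$ and $F=\sinh(\frac12\log(-\Phi_0))$. We have $F(-\mu)\ge g_K/2$. Also $F(-L)\le C$, because $K_0\subset\{|z|\le L\}$ has capacity at least $L/8$.

If $\theta(r/\epsilon)\ge\epsilon$, then $K_0$ contains a point of modulus at least $r$ and argument at least $\theta(r/\epsilon)$, together with the segment joining it to $0$. So in all cases $\Theta(r)\le2\pi-2\theta(r/\epsilon)+2\epsilon$. This gives $\pi/\Theta(r)\ge1/\alpha(r/\epsilon)-\epsilon$. Integration proves the claim, with error $\epsilon\mathcal L+\log(1/\epsilon)+C$. □

For $\delta>0$ and functions $x,y:\mathbb R\to H$, write
$$\langle x,y\rangle_\delta=\int e^{2\delta t}\langle x,y\rangle\,dt,\qquad\hat x(p)=\int e^{-pt}x(t)\,dt,\qquad p=-\delta+i\omega.$$
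A *signal* is a function with $\|x\|_\delta+\|x'\|_\delta<\infty$. A *symbol* is a function with $\mathcal M(\bar p)=\overline{\mathcal M(p)}$, acting by multiplication of $\hat x$. We estimate symbols only for $\omega\ge0$.

For sequences on $\mathbb Z$, sums replace integrals and $|\omega|\le\pi$. The delay has symbol $\zeta=e^{-p}$, and the backward difference has symbol $q=1-\zeta$.

## 3. Main results

We work under the following conditions.

**Condition (i).** $K$ is admissible and $\kappa\ge\kappa_0$.

**Condition (ii).** $f\in\mathcal F(K)$.

**Condition (iii).** $A=\partial h$, where $h$ is proper, convex and lower semicontinuous.

Problem (1.1) then has a unique solution $x^*$.

Fix an absolute constant $B\ge21$, to be specified in Lemma 3.2. Put $\sigma_0=\mu$ and $\theta_i=\pi/2$ for $i<0$. For $i\ge0$ define
$$\theta_i=\max\{\theta(\sigma_i),\tfrac12\theta_{i-1},B\epsilon\},\qquad\ell_i=\frac{B\ell}{\sqrt{\theta_i}},\qquad\alpha_i=2-\tfrac2\pi(\theta_{i-3}+B\epsilon),$$
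$$\sigma_{i+1}=e^{\alpha_i\ell_i}\sigma_i,\qquad\omega_{i+1}=e^{\ell_i}\omega_i.$$
Let $\tilde r(\omega)$ equal $\mu$ on $[0,\omega_0]$ and $\sigma_i(\omega/\omega_i)^{\alpha_i}$ on $[\omega_i,\omega_{i+1}]$. Put $\omega_*=e^{-2\ell}$, and choose $\omega_0$ so that $\tilde r(\omega_*)=Le^\ell$. Set
$$r=\min\{\tilde r,Le^\ell\},\qquad\delta=\omega_0/10,$$
and define $n$ by $\omega_n\le\omega_*<\omega_{n+1}$.

The $\theta_i$ are nonincreasing, the $\alpha_i$ are nondecreasing in $[0.9,2]$, and $3\ell\le\ell_i\le\mathcal L/4$. Moreover $n\ge1$, $\omega_0\ge\kappa^{-2}$ and $\omega_{n+2}>\pi$.

With $\alpha_{-1}=0$ and $q=1-\zeta$, define $\chi$, the stepsize $\lambda>0$ and the coefficients $\eta_j$ by
$$\chi(\zeta)=\mu\prod_{i=0}^n\Big(\frac{1+q/\omega_i}{1+q/\omega_*}\Big)^{\alpha_i-\alpha_{i-1}}=\mu+\frac{1-\zeta}\lambda\Big(1-\sum_{j\ge1}\eta_j\zeta^j\Big).\tag{3.1}$$
Let $\chi_d$ be the last expression with the sum stopped at $j=d$. The function $(\chi-\mu)/(1-\zeta)$ is holomorphic and bounded by $\kappa^4\mu$ on $|\zeta|\le1+\omega_0/2$. By Cauchy's estimates, we can fix $d\le C\mathcal L/\delta$ such that
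$$|\chi_d-\chi|\le\mu/\kappa\qquad(|\zeta|=e^\delta).\tag{3.2}$$

**Algorithm 3.1.** Take any $x_{-d},\dots,x_0\in H$. For $k\ge0$ compute
$$\begin{aligned}w_k&=x_k+\sum_{j=1}^d\eta_j(x_{k+1-j}-x_{k-j}),\\ x_{k+1}&=J^A_\lambda\big(w_k-\lambda(2f(x_k)-f(x_{k-1}))\big).\end{aligned}$$

**Remark 3.1.** Let $0\le\omega\le\pi$. Then $|q|\asymp|p|$, $\operatorname{Im}q\ge0$ and $\operatorname{Re}q\ge-\omega_0/5$. The exponents in (3.1) are nonnegative, with sum at most $2$. Inspecting the factors gives $|\chi|\asymp r$ and $\arg\chi\ge0$, as well as
$$\arg\chi\le\tfrac\pi2\alpha_i+Ce^{-\ell}\quad(\omega\le\omega_i),\qquad\arg\chi\le Ce^{-\ell}\quad(\omega\ge e^{-\ell}).\tag{3.3}$$

Let $\sigma^\circ\in[\mu,L]$ be the least $\sigma\ge\mu$ with $\theta(\sigma)\le\pi/2-\epsilon$. The logarithmic slope of $r$ is at most $2$ everywhere, and at most $1$ while $r<\sigma^\circ$. Therefore
$$\sigma_i\min\{1,|p/\omega_i|^2\}\le Cr\quad(i\le n),\qquad L|p|^2+\sigma^\circ|p|\le Ce^{-\ell}r.\tag{3.4}$$

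The next lemma exploits the angle of $G+\sigma I$ at frequencies well above $1/T$. The essential point is that the cost $\mathcal Q$ of the shift $\sigma$ is very small at frequencies below $1/T$.

**Lemma 3.1.** *Let $\epsilon\le\theta\le\pi/2$, $\sigma>0$, $0<\delta T\le1/10$ and $0\le\log(\Omega T)\le\mathcal L$. Put $s=\sqrt{\epsilon\theta}$. There are symbols $\mathcal M$ and $\mathcal Q\ge0$ with the following properties.*

*(a) If $G$ is $C^1$, Lipschitz and monotone, $G(0)=0$, and $G+\sigma I$ has angle $\theta$, then every signal satisfies*
$$\langle G(x),\mathcal Mx\rangle_\delta+\langle x,\mathcal Qx\rangle_\delta\ge0.\tag{3.5}$$

*(b) $|\mathcal M|\le\mathcal L^5|p|$ and $\mathcal Q\le\mathcal L^5\sigma|p|\min\{1,|pT|^2\}$.*

*(c) If $\omega T\ge e^\ell$, then for some $m\asymp\omega\min\{1,(\Omega/\omega)^s\}$,*
$$|\mathcal M-me^{i(\pi/2-\theta)}|\le C_0\epsilon m,\qquad\mathcal Q\le C_0\sigma m.$$
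*Here $C_0$ is absolute and independent of $B$.*

*Proof.* **Step 1: an extension problem.** Put $a=\sin\theta$, $b=\cos\theta$ and $V(y)=\min\{1,(\Omega y)^s\}$. For $(t,y,\tau)\in\mathbb R\times(0,T)\times[-1,1]$ define
$$D_0=y^{-1}\partial_\tau,\qquad D_1=\partial_t-D_0,\qquad D_2=\partial_y-\tau D_0.$$
The variable $t'=t+\tau y$ satisfies $D_0t'=1$ and $D_1t'=D_2t'=0$.

Let $\nu$ be the measure in $(y,\tau)$ with density $V/(2\epsilon T^2)$ in the interior and line density $V/(2\epsilon yT)$ on each edge $\tau=\pm1$. Its mass satisfies $|\nu|\le3\mathcal L^2/T$. Define
$$\begin{aligned}\mathfrak a(u,v)=\frac12\iint V\Big[&a(D_1u\,\overline{D_1v}+D_2u\,\overline{D_2v})+b(D_2u\,\overline{D_1v}-D_1u\,\overline{D_2v})\\&+\epsilon^{-1}D_0u\,\overline{D_0v}\Big]\,d\tau\,dy+\int u\bar v\,d\nu\end{aligned}$$
for functions of $(y,\tau)$, with $\partial_t$ replaced by $p$.

The $b$-term of $\mathfrak a(u,u)$ is imaginary. Hence $\|u\|^2=\operatorname{Re}\mathfrak a(u,u)$ defines a weighted Sobolev space, on which $|\mathfrak a(u,v)|\le Ca^{-1}\|u\|\|v\|$. The $\tau$-average $u^\flat$ satisfies
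$$\int_0^TV\big(|pu^\flat|^2+|(u^\flat)'|^2\big)\,dy\le Ca^{-1}\|u\|^2.\tag{3.6}$$
Since $\int_0^TV^{-1}\le2T$, the trace $u^\flat(0)$ is a continuous functional. The Lax–Milgram lemma gives a unique $u=u_p$ with $u^\flat(0)=1$ and a number $\Psi=\Psi(p)$ such that
$$\mathfrak a(u,v)=\Psi\,\overline{v^\flat(0)}\quad\text{for all }v.\tag{3.7}$$
Testing with $v=u$ and with $v=e^{-|p|y}$ yields
$$\|u\|^2=\operatorname{Re}\Psi,\qquad|\Psi|\le Ca^{-2}(|p|+|\nu|)\le C\mathcal L^4(|p|+1/T).\tag{3.8}$$

**Step 2: the phase of $\Psi$.** Let $\omega T\ge e^\ell$. Put $u_0=e^{-\omega y}$ and $m=2\omega^2\int_0^TVu_0^2$. Then $m\asymp\omega V(1/\omega)$, so $m\ge ce^{\ell/2}/T$, and
$$\mathfrak a(u_0,u_0)=(a+ib)m+O(\epsilon m).$$
We claim that whenever $\phi^\flat(0)=0$,
$$|\mathfrak a(\phi,u_0)|+|\mathfrak a(u_0,\phi)|\le C\sqrt{\epsilon m}\,\|\phi\|.\tag{3.9}$$

The terms containing $D_0\phi$ and the $\nu$-term obey this bound by Cauchy–Schwarz. By (3.6), so does the error from replacing $p$ by $i\omega$. What remains of $\mathfrak a(\phi,u_0)$ is
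$$-(a+ib)\omega\int_0^TV(u_0\phi^\flat)'=(a+ib)\omega\Big(\int_0^TV'u_0\phi^\flat-e^{-\omega T}\phi^\flat(T)\Big).$$
For $\mathfrak a(u_0,\phi)$ we get the same expression with $\phi^\flat$ conjugated. The endpoint term is at most $C(aT)^{-1/2}\|\phi\|$.

Since $0\le yV'\le sV\le V/2$, integration by parts gives the Hardy inequality $\int V|\phi^\flat|^2y^{-2}\le16\int V|(\phi^\flat)'|^2$. The integral term is therefore at most $Cs\sqrt{m/a}\,\|\phi\|$. As $s^2/a\le C\epsilon$, (3.9) follows.

Take $\phi=u-u_0$. From $\mathfrak a(u,\phi)=0$ and (3.9) we get $\|\phi\|\le C\sqrt{\epsilon m}$. Consequently
$$\Psi=\mathfrak a(u_0,u_0)+\mathfrak a(\phi,u_0)=me^{i(\pi/2-\theta)}+O(\epsilon m).\tag{3.10}$$

**Step 3: the inequality.** Let $\rho(t)=(\pi T)^{-1}\operatorname{sech}(t/T)$. It has integral $1$ and satisfies $T|\rho'|\le\rho$ and $T^2|\rho''|\le\rho$. Its transform is $\hat\rho=\sec(\pi pT/2)$, so
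$$|1-\hat\rho|\le C\min\{1,|pT|^2\},\qquad|\hat\rho|\le Ce^{-\omega T}.\tag{3.11}$$
Given a signal $x$, put $\bar x=\rho*x$ and $e=x-\bar x$. Define functions of $(t,y,\tau)$ by
$$\hat E=u_p\hat e,\qquad Z=E+\bar x(t'),\qquad F=G(Z)+\sigma E.$$
By (3.8) and the Lipschitz property, $E$ and $F$ have finite energy.

Since $\int_0Vy^{-2}=\infty$, we have $\partial_\tau E\to0$ in weighted $L^2$ along a sequence $y\to0$. Along it $E\to e$. So the trace of $F^\flat$ is $G(x)+\sigma e$. By (3.7),
$$\frac1{2\pi}\int\mathfrak a(\hat E,\hat F)\,d\omega=\langle\Psi e,G(x)+\sigma e\rangle_\delta,\tag{3.12}$$
where $\mathfrak a$ is summed over coordinates.

We bound the left side from below in the time domain. For $i=1,2$ we have $D_iF=(DG(Z)+\sigma I)D_iE$. Thus the $a$- and $b$-terms have nonnegative sum by (2.1). Monotonicity gives
$$\langle D_0E,D_0F\rangle\ge-\langle D_0G(Z),\bar x'(t')\rangle.$$
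Integrate this by parts in $\tau$, and discard $\sigma|E|^2$ from the $\nu$-term. It follows that (3.12) is at least
$$-\iint e^{2\delta t}\langle G(Z),(\rho_\tau*x)(t')-E\rangle\,d\nu\,dt,$$
where $\rho_{\pm1}=\pm T\rho'$ and $\rho_\tau=-T^2\rho''$ for $|\tau|<1$.

Each $\rho+\rho_\tau$ is a probability density. Monotonicity therefore gives
$$\begin{aligned}\langle G(Z),(\rho_\tau*x)(t')-E\rangle&=\int(\rho+\rho_\tau)(v)\,\langle G(Z),x(t'-v)-Z\rangle\,dv\\&\le\int(\rho+\rho_\tau)(v)\,\langle G(x(t'-v)),x(t'-v)-Z\rangle\,dv.\end{aligned}$$
By Plancherel's theorem, (3.5) holds with
$$\mathcal Q=\sigma|1-\hat\rho|^2\operatorname{Re}\Psi,\qquad\mathcal M=(1-\hat\rho)\Psi+\int\mathcal J\,d\nu,$$
$$\mathcal J=\int(\rho+\rho_\tau)(v)\,\overline{e^{p(\tau y-v)}}\,\Big(e^{p\tau y}(e^{-pv}-\hat\rho)-(1-\hat\rho)u_p(y,\tau)\Big)\,dv.$$
Since $\delta T\le1/10$, we have $|\mathcal J|\le C\min\{1,|pT|\}(1+|u_p|)$. Hence
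$$\Big|\int\mathcal J\,d\nu\Big|\le C\min\{1,|pT|\}\big(|\nu|+\sqrt{|\nu||\Psi|}\big).$$
Together with (3.8), (3.10) and (3.11), this proves (b) and (c). □

In the next two lemmas, $f$ and $A$ are also assumed to be single-valued, $C^1$ and Lipschitz, with $f(0)=A(0)=0$. Put $G=A+f-\mu I$. This mapping is monotone, and $G+\sigma I$ has angle $\theta(\sigma)$.

Let $\Gamma=\mathcal L^7$. For $0\le\omega\le\pi$, put $j=-1$ if $\omega<\omega_1$. Otherwise define $j$ by $\omega_{j+1}\le\omega<\omega_{j+2}$. Then $j\le n$, and
$$\varpi(\omega):=\Gamma^{n-j}\max\{\omega,\omega_1\}\qquad\text{satisfies}\qquad c|p|\le\varpi\le C\Gamma^2.$$

**Lemma 3.2.** *There are symbols $\mathcal M$ and $\mathcal Q\ge0$ satisfying (3.5) such that, for $0\le\omega\le\pi$,*
$$\operatorname{Re}(\mathcal M\bar\chi)-\mathcal Q\ge c\epsilon\varpi r,\qquad|\mathcal M|+\mathcal Q/r\le C\Gamma\varpi.\tag{3.13}$$
*For $\omega\ge\pi$, they satisfy $\operatorname{Re}\mathcal M\ge0$ and $\mathcal Q\le CL\epsilon^{-2}\operatorname{Re}\mathcal M$.*

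*Proof.* For $0\le i\le n$, apply Lemma 3.1 with
$$\theta=\theta_i,\qquad\sigma=\sigma_i':=\min\{\sigma_i,L/\epsilon\},\qquad T=1/\omega_i,\qquad\Omega=\omega_{i+2}.$$
Call the resulting quantities $\mathcal M_i,\mathcal Q_i,m_i$. Put also $\mathcal M_{-1}=m_{-1}=\omega_1$ and $\mathcal Q_{-1}=\sigma'_{-1}=0$. This pair satisfies (3.5) by monotonicity. Define
$$\mathcal M=\sum_{i=-1}^n\Gamma^{n-i}\mathcal M_i,\qquad\mathcal Q=\sum_{i=-1}^n\Gamma^{n-i}\mathcal Q_i.$$
Fix $\omega\le\pi$. If $0\le i\le j$, then Lemma 3.1(c) applies and $\sigma_i'\le\epsilon^{-1}e^{-\ell}r$. We divide the indices into three groups.

*Indices $i=j-1,j$.* By (3.3),
$$0\le\arg\chi\le\pi-\theta_{j-1}-B\epsilon/2.$$
Since $B\epsilon\le\theta_i\le\theta_{j-1}$, the angle between $\chi$ and $e^{i(\pi/2-\theta_i)}$ is at most $\pi/2-B\epsilon/2$. Fix $B\ge8(C_0+1)$. Then $\operatorname{Re}(\mathcal M_i\bar\chi)-\mathcal Q_i\ge c\epsilon m_ir$. Both contributions are nonnegative, and the weighted contribution of $i=j$ is at least $c\epsilon\varpi r$.

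*Indices $i>j$.* Lemma 3.1(b) and (3.4) give $|\mathcal M_i|+\mathcal Q_i/r\le C\mathcal L^5|p|$. The weighted sum of these quantities is at most $C\mathcal L^{-2}\varpi$.

*Indices $i\le j-2$.* For $k\ge i\ge0$ we have $\sqrt{\epsilon\theta_i}\,\ell_k\ge B\log\mathcal L\ge3\log\Gamma$. Hence $m_i\le C\omega\Gamma^{-3(j-i-1)}$. The same bound holds directly for $i=-1$. The weighted sum of $|\mathcal M_i|+\mathcal Q_i/r$ is at most $C\Gamma^{-1}\varpi$.

Since $\epsilon\ge1/\mathcal L$, these estimates prove (3.13).

For $\omega\ge\pi$, Lemma 3.1(c) applies to every $i\ge0$. It gives $\operatorname{Re}\mathcal M_i\ge\epsilon m_i$ and $\mathcal Q_i\le C_0Lm_i/\epsilon$, which proves the last assertion. □

**Lemma 3.3.** *If sequences $x,v$ of finite $\delta$-norm satisfy*
$$(\chi_d-\mu)x+A(x)+(2\zeta-\zeta^2)f(x)=v,\tag{3.14}$$
*then $\|x\|_\delta\le\kappa^3\mu^{-1}\|v\|_\delta$.*

*Proof.* Put $y_k=G(x_k)$, and let $\tilde x,\tilde y$ be the piecewise linear interpolants. Put $\mathcal D=1+\Gamma^{-6}\mathcal M$. By Lemma 3.2, $\mathcal D=1+O(\Gamma^{-3})$ for $|\omega|\le\pi$, and $\operatorname{Re}\mathcal D\ge1$ elsewhere. So $X=\mathcal D^{-1}\tilde x$ is a signal, and $\mathcal MX=\Gamma^6(\tilde x-X)$.

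At $t=k-1+\tau$ with $0\le\tau\le1$, monotonicity gives
$$\begin{aligned}\langle G(X),\tilde x-X\rangle&\le(1-\tau)\langle y_{k-1},x_{k-1}-X\rangle+\tau\langle y_k,x_k-X\rangle\\&=\langle\tilde y,\tilde x-X\rangle+\tau(1-\tau)\langle y_k-y_{k-1},x_k-x_{k-1}\rangle.\end{aligned}$$
Interpolation multiplies transforms by $\phi(p)=(2p^{-1}\sinh(p/2))^2$. Applying (3.5) to $X$ thus gives
$$\langle y,\mathcal N_0x\rangle_\delta+\langle x,\mathcal R_0x\rangle_\delta+\Gamma^6\langle qy,qx\rangle_\delta\ge0,$$
where $\mathcal N_0$ and $\mathcal R_0$ are the sums of $|\phi|^2\mathcal M/\mathcal D$ and $|\phi|^2\mathcal Q/|\mathcal D|^2$, respectively, over the points $p+2\pi il$, $l\in\mathbb Z$.

Lemma 2.1, applied to $f+(\sigma^\circ-\mu)I$, and the monotonicity of $A$ and $G$ give
$$\langle qy,qx\rangle_\delta+\sigma^\circ\|qx\|_\delta^2\ge c\epsilon^2L^{-1}\|qf(x)\|_\delta^2.$$
With $\mathcal N=\mathcal N_0+\Gamma^7|q|^2$ and $\mathcal R=\mathcal R_0+\sigma^\circ|q|^2$, we obtain
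$$\langle y,\mathcal Nx\rangle_\delta+\langle x,\mathcal Rx\rangle_\delta\ge c\epsilon^2L^{-1}\|qf(x)\|_\delta^2.\tag{3.15}$$

For $|\omega|\le\pi$ we have $|\phi(p)|\asymp1$, and $|\phi(p+2\pi il)|\le C|p|^2/l^2$ for $l\ne0$. The terms with $l\neq0$ therefore contribute at most $C\Gamma^6|p|^4$ to $|\mathcal N_0|$ and $C\Gamma^6L\epsilon^{-2}|p|^4$ to $\mathcal R_0$. By (3.2), (3.4) and (3.13),
$$\operatorname{Re}(\mathcal N\bar\chi_d)-\mathcal R\ge c\epsilon\varpi r+\Gamma^7|q|^2\operatorname{Re}\chi-C\Gamma^6|p|^2r.$$
If $\omega\le e^{-\ell}$, the last two terms are $O(\Gamma^7e^{-\ell}\varpi r)$. If $\omega\ge e^{-\ell}$, their sum is nonnegative by (3.3). Thus
$$\operatorname{Re}(\mathcal N\bar\chi_d)-\mathcal R\ge c\epsilon\varpi r,\qquad|\mathcal N|\le C\Gamma^7\varpi.$$

Equation (3.14) says that $y=v-\chi_dx+q^2f(x)$. Insert this into (3.15), and apply Young's inequality to $\langle qf(x),\bar q\mathcal Nx\rangle_\delta$. We get
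$$c\epsilon\langle x,\varpi r\,x\rangle_\delta\le C\epsilon^{-2}L\|\bar q\mathcal Nx\|_\delta^2+\|v\|_\delta\|\mathcal Nx\|_\delta.$$
By (3.4), $L|q\mathcal N|^2\le C\Gamma^{16}e^{-\ell}\varpi r$, so the first term on the right can be absorbed. The lemma follows from $\varpi r\ge\kappa^{-2}\mu$ and $|\mathcal N|\le C\Gamma^9$. □

**Theorem 3.1.** *Under Conditions (i)–(iii), Algorithm 3.1 satisfies*
$$|x_k-x^*|\le\kappa^Ce^{-\delta k}\max_{-d\le j\le0}|x_j-x^*|,$$
*where*
$$\delta\ge g_K\exp\big(-C(\log\kappa)^{1/3}(\log\log\kappa)^{2/3}\big).$$
*The constant $C$ is absolute, and the coefficients of the algorithm depend only on $K$.*

*Proof.* Approximate $f$ by mollification and $h$ by mollified Moreau envelopes. This preserves the conditions, because $K$ is convex. The approximations can be chosen so that $f$ converges uniformly and the resolvents converge pointwise. Each iterate then converges. So does the solution, which is the fixed point of the uniform contraction $J_\gamma^A(I-\gamma f)$ for small $\gamma$. Hence we may assume that $f$ and $A$ are $C^1$ and Lipschitz. After translations, we may also assume $x^*=0$ and $f(0)=A(0)=0$.

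For $0\le t\le1$, let $\mathcal E_t(x)$ be the left side of (3.14) for the pair $tA$, $tf+(1-t)\mu I$. This pair satisfies our conditions since $\mu\in K$. On sequences vanishing for $k\le0$, the map $\mathcal E_t$ is a causal bijection with causal inverse. We show that this inverse preserves finiteness of the $\delta$-norm.

For $t=0$, the map has symbol $\chi_d-\mu q^2$. By (3.2), (3.4) and Rouché's theorem, this polynomial, like $\chi$, has no zero in $|\zeta|\le e^\delta$. So the assertion holds at $t=0$.

Suppose it holds at $t$, and let $P_k$ be truncation after time $k$. Lemma 3.3 and causality give
$$\|P_kx\|_\delta\le\kappa^3\mu^{-1}\|P_k\mathcal E_t(x)\|_\delta$$
for every $x$. Also $\|P_k(\mathcal E_t(x)-\mathcal E_{t'}(x))\|_\delta\le C'|t-t'|\|P_kx\|_\delta$, where $C'$ depends only on the Lipschitz constants. The assertion therefore extends to all $t'$ within a fixed distance of $t$, and reaches $t=1$.

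The iterates $(x_k)_{k\ge1}$ satisfy $\mathcal E_1(x)=v$, where $v$ collects the terms containing starting points. It is supported in $[1,d+1]$, and $e^{\delta d}\le\kappa^C$. Thus $\|v\|_\delta\le\kappa^C\mu\max_{j\le0}|x_j|$, and Lemma 3.3 proves the first inequality.

It remains to estimate $\delta$. Let $\ell_i'$ be the logarithmic length of $[\omega_i,\omega_{i+1}]\cap[\omega_0,\omega_*]$. Since $\alpha$ is nondecreasing and at least $1$,
$$\log\frac{\omega_*}{\omega_0}-\int_\mu^{Le^\ell}\frac{d\sigma}{\sigma\alpha(\sigma)}\le\sum_{i=0}^n\ell_i'\big(\alpha(\sigma_{i+1})-\alpha_i\big).$$
The definition of $\theta_{i+1}$ implies $\theta(\sigma_{i+1})\ge2\theta_{i+1}-\theta_i-B\epsilon$. Moreover $\theta_{i-3}\le8\theta_i$. The last sum is consequently at most
$$2\sum_i\ell_i'(\theta_{i-3}-\theta_{i+1}+B\epsilon)\le C\ell\sum_i\big(\sqrt{\theta_{i-3}}-\sqrt{\theta_{i+1}}\big)+C\epsilon\mathcal L\le C\ell.$$
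Lemma 2.3 now gives $\log(1/\delta)\le\log(1/g_K)+C\ell$. □

## 4. Examples limiting every stationary method

The auxiliary notation of Section 3 is no longer in force. Let $n$ be a large multiple of $10$, and put $N=2^{n^3}$.

**Example 4.1.** On the right half-plane define $Z$ by $Z(1/N)=0$ and
$$Z'(p)=-\frac{p^{1/2}(p^2+t_*^2)^{7/10}}{(1-p^2)^2}\exp\Big(\frac1{20\log N}\int_{1/N}^1\log(p^2+t^2)\frac{dt}t\Big).$$
Choose $t_*\in(1,2)$ so that the residue at $p=1$ vanishes, that is,
$$\frac{7}{5(1+t_*^2)}+\frac1{10\log N}\int_{1/N}^1\frac{dt}{t(1+t^2)}=\frac12.$$
For $0<\omega<t_*$, the arc $z(\omega)=Z(-i\omega)$ has tangent angle
$$\varphi(\omega)=\frac\pi4-\frac\pi{20}\min\Big\{1,\frac{\log^+(N\omega)}{\log N}\Big\}.\tag{4.1}$$
For $\omega>t_*$ the angle is $-\pi/2$, and $Z'(p)=O(p^{-2})$ at infinity. The boundary image is thus a convex Jordan curve. Since $Z$ has exactly one pole, the argument principle shows that it maps the half-plane conformally onto the exterior of this curve.

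Let $K_n$ be the enclosed compact set. It is bounded by the arc $z([0,t_*])$, its mirror image and a vertical segment. Put
$$m(\omega)=\omega^{3/2}\exp\Big(\frac1{10\log N}\int_{1/N}^1\log\max\{\omega,t\}\frac{dt}t\Big).$$
Its logarithmic slope lies in $[1.5,1.6]$. The integral $\int_0^\infty\big|\log|p^2+t^2|-2\log\max\{|p|,t\}\big|\,dt/t$ is uniformly bounded. Hence, for $|p|,\omega\le1/2$,
$$|Z'(p)|\asymp m(|p|)/|p|,\qquad\operatorname{Im}z(\omega)\asymp m(\omega).\tag{4.2}$$
Thus $K_n$ is admissible, with $\mu\asymp N^{-31/20}$, $L\asymp1$ and
$$g_{K_n}=\log\frac{N+1}{N-1}\ge\frac2N.$$
Its vertical side has real part at least $c$.

Identify $\mathbb C^{n+1}$ with $\mathbb R^{2n+2}$. For a real quadratic form $Q$, write
$$Q\{\xi,\xi'\}=\tfrac12\big(Q(\xi+\xi')+Q(i\xi-i\xi')\big),\qquad E_k=|\xi_k|^2+|\xi_k'|^2.$$
For holomorphic $F$, direct substitution gives
$$D^2(\operatorname{Re}F)\{\xi,\xi'\}=2\operatorname{Re}F''(\xi,\xi').\tag{4.3}$$

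**Lemma 4.1.** *Let $a_0,\dots,a_n\ge0$ have sum $1$. There is a smooth $U:\mathbb C^{n+1}\to\mathbb R$ with $\|D^2U\|\le2^{Cn}$ and the following properties.*

*(a) On the curve $w_k=e^{i2^kt}$, we have $\nabla_{w_k}U=-2^{-k}a_k'w_k$, with constants $a_k'\in[a_k-2^{-n},a_k]$.*

*(b) At every point,*
$$D^2U\{\xi,\xi'\}\ge-C\sum_k2^{-k}|\xi_k||\xi_k'|-\frac Cn\min\Big\{\sum_{j>0.9n}2^{-j}E_j,\ 2^nE_0\Big\}.$$

*Proof.* Put $\varrho=2^{-n}/1000$. Let $\phi:\mathbb C\to\mathbb R$ be smooth, radial, convex and $1$-Lipschitz, with $\phi(z)=|z|$ for $|z|\ge\varrho/2$ and $\|D^2\phi\|\le C/\varrho$. Let $\psi:\mathbb R\to\mathbb R$ be smooth and convex, equal to $0$ on $(-\infty,-\frac12]$ and to the identity on $[\frac12,\infty)$.

Write $t_k=\log|w_k|$, and for $1\le j\le n$ set
$$P_j=\sum_{k=1}^j2^{j-k}\phi(w_k-w_{k-1}^2),$$
$$X_j=-t_j-t_j^2+2(t_j-2^jt_0)^2,\qquad Y_j=90P_j-1.$$
On the closure of $O_j=\{|t_j|<2,\ P_j<1/30\}$, downward induction on $k\le j$ gives
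$$|t_k|\le2,\qquad|t_k-2t_{k-1}|\le15|w_k-w_{k-1}^2|.$$
Hence $|t_j-2^jt_0|\le15P_j\le1/2$, and so $X_j\le-t_j-t_j^2+15P_j$. It follows that $X_j-Y_j\le-1$ on $\partial O_j$. Therefore
$$u_j=\begin{cases}Y_j+\psi(X_j-Y_j)&\text{on }O_j,\\Y_j&\text{elsewhere}\end{cases}$$
is smooth. Near the curve it equals $X_j$, and on the curve $du_j=-dt_j$.

The Hessian of $u_j$ dominates a convex combination of those of $X_j$ and $Y_j$. We estimate $D^2Y_j$ using the convexity of $\phi$ and (4.3). We estimate $D^2X_j$ using (4.3) and the inequality $-a^2+2(a-b)^2\ge-\min\{a^2,2b^2\}$. This gives
$$2^{-j}D^2u_j\{\xi,\xi'\}\ge-C\sum_k2^{-k}|\xi_k||\xi_k'|-C\min\{2^{-j}E_j,2^jE_0\}.\tag{4.4}$$

Let $b_j=10/n$ for $j>0.9n$, and $b_j=0$ otherwise. Put $\gamma_k=\sum_{j\ge k}(b_j-a_j)$. Then $|\gamma_k|\le1$ and $\gamma_0=\gamma_{n+1}=0$. Define
$$U_0=\sum_{j=1}^nb_j2^{-j}u_j+\sum_{k=1}^n2^{-k}|\gamma_k|\,\phi\big(w_k-(1-\varrho\operatorname{sgn}\gamma_k)w_{k-1}^2\big).$$
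By (4.3) and (4.4), $U_0$ satisfies (b). On the curve,
$$dU_0=\sum_k2^{-k}\big(-b_k+\gamma_k-\gamma_{k+1}+\varrho|\gamma_{k+1}|\big)\,dt_k.$$
This is (a), with $a_k'=a_k-\varrho|\gamma_{k+1}|$.

Finally, $-1\le U_0\le C_1(1+|w|^2)$ for an absolute $C_1\ge1$. Put
$$V=2C_1|w|^2-4C_1(n+1),\qquad U=U_0+\psi(V-U_0).$$
Then $U=U_0$ near the curve, and (b) is preserved because $V$ is convex. For $|w|^2\ge5(n+1)$ we have $U=V$. On the remaining ball, the formulas give $\|D^2U\|\le2^{Cn}$. □

Associate with a method (1.2) the rational function
$$R(w)=-\frac{(w-1)\big(1-\sum_{j=1}^d\eta_jw^{-j}\big)}{\sum_{j=0}^d\lambda_jw^{-j}}.$$
Whenever $R(w)=z$, the sequence $w^k$ solves (1.2) for $f(x)=zx$ on $\mathbb C$.

**Lemma 4.2.** *For every $c_2>0$ there is $c_3>0$ such that the following holds for large $n$. Suppose that (1.2) has rate $\delta=e^{-c_3n}/N$ on the mappings $x\mapsto zx$, $z\in K_n$. Then there are $\vartheta\in2\pi\mathbb Q\cap[N^{-2/3},N^{-1/3}]$ and numbers $\nu_k,e_k>0$, $0\le k\le n$, such that*
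$$\sum_ke_k\le\frac{c_2}n,\qquad\Big|\log_2\frac{\nu_k}{2^k\vartheta}\Big|\le\frac n{100},\qquad\big|R(e^{-i2^k\vartheta})-z(\nu_k)\big|\le Ce_km(\nu_k).\tag{4.5}$$

*Proof.* The rate assumption implies that $R$ omits $K_n$ on $|w|>e^{-\delta}$, and that its numerator and denominator have no common zero there. In particular $R(1)=0$. Also $R(\infty)=\infty$. Hence
$$\Phi(p)=Z^{-1}\Big(R\Big(\frac{1+p}{1-p}\Big)\Big)$$
is holomorphic with positive real part near the closed right half-plane, including infinity, and on the disc $|p|<\delta/3$. It is real for real $p$, with $\Phi(0)=1/N$ and $\Phi(1)=1$. Harnack's inequality gives $\Phi(\delta/6)\le3/N$.

Put $e(\omega)=\pi/2-\arg\Phi(i\omega)>0$. The Schwarz integral formula for $\log\Phi$, that is, Bode's gain–phase relation, gives
$$\log\frac{\Phi(p)}p=\frac2\pi\int_0^\infty e(\omega)\Big(\frac\omega{\omega^2+p^2}-\frac\omega{\omega^2+1}\Big)d\omega\qquad(0<p\le1).$$
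Consequently,
$$1\le\frac{\Phi(p)}p\le18e^{c_3n}\quad(\delta/6\le p\le1),\qquad\int_{1/N}^{1/2}e(\omega)\frac{d\omega}\omega\le C(c_3n+1).$$
Since $|\Phi|^{\pm1/2}\le\sqrt2\operatorname{Re}\Phi^{\pm1/2}$, the Poisson formula also gives
$$\int_p^{2p}|\Phi(i\omega)|^{\pm1/2}\frac{d\omega}\omega\le C\Phi(p)^{\pm1/2}.$$

Choose $\vartheta$ log-uniformly in $[N^{-2/3},N^{-1/3}]$. Put
$$\omega_k=\tan(2^{k-1}\vartheta),\qquad e_k=e(\omega_k),\qquad\nu_k=|\Phi(i\omega_k)|.$$
As $\log N\asymp n^3$, the preceding estimates show that, for large $n$,
$$\mathbb E\sum_ke_k\le\frac{Cc_3}n,\qquad\mathbb E\Big(\frac{\nu_k}{2^k\vartheta}\Big)^{\pm1/2}\le Ce^{c_3n/2}.$$
Take $c_3<1/200$ small relative to $c_2$. By Markov's inequality and a union bound, the first two assertions in (4.5) hold strictly with positive probability. By continuity they hold for some $\vartheta\in2\pi\mathbb Q$.

Finally, $\Phi(-i\omega_k)$ is joined to $-i\nu_k$ by a circular arc of length $e_k\nu_k$. The third assertion follows from (4.2). □

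**Theorem 4.1.** *There is an absolute $c>0$ such that the following holds for all large multiples $n$ of $10$, with $K=K_n$. Suppose that a method (1.2) has rate at least*
$$g_K\exp\big(-c(\log\kappa)^{1/3}\big)$$
*on the planar linear mappings $x\mapsto zx$, $z\in K$. Then it has a nonconstant periodic orbit for some $C^\infty$ mapping $f\in\mathcal F(K)$ on $\mathbb R^{2n+2}$.*

*Proof.* We choose small absolute constants $c_1$, then $c_2$, and then $c_3$ from Lemma 4.2. Since $\log\kappa\asymp n^3$, that lemma applies when $c$ is small enough. Put
$$r_k=m(\nu_k),\qquad z_k^\circ=z(\nu_k),\qquad\Lambda=\frac{c_1}n,\qquad a_k=\frac1{2(n+1)}+\frac{e_k}{2\sum_je_j}.$$
Take $U$ from Lemma 4.1. In the coordinates $x_k=\beta_kw_k$, where $\beta_k^2=2^{-k}/r_k$, define
$$f(x)=(z_kx_k)_{k=0}^n+\Lambda\nabla_xU,\qquad z_k=R(e^{-i2^k\vartheta})+\Lambda a_k'r_k.$$
On the curve of Lemma 4.1, we have $f(x)_k=R(e^{-i2^k\vartheta})x_k$. Therefore
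$$x^{(t)}=\big(\beta_ke^{-i2^k\vartheta t}\big)_{k=0}^n,\qquad t\in\mathbb Z,$$
is a nonconstant periodic orbit of (1.2). We must verify that $W(Df)\subset K$ everywhere.

For $0\le\omega'\le t_*$, consider the supporting affine function
$$S(z)=\operatorname{Re}(z-z(\omega'))-\cot\varphi(\omega')\operatorname{Im}(z-z(\omega')),$$
with $\varphi$ given by (4.1). We have $\Lambda a_k'\ge\Lambda/(4n)+c_1e_k/(2c_2)$. If $c_2/c_1$ is small, (4.2) and (4.5) yield
$$S(z_k)\ge S(z_k^\circ)+\frac{\Lambda}{4n}r_k,\qquad S(\bar z_k)\ge S(z_k^\circ)+c'r_k,\tag{4.6}$$
where $c'>0$ is independent of $c_1,c_2$.

In the definition of the numerical range, take vectors whose $w$-coordinates are $(\xi+\xi')/\sqrt2$ and $-i(\xi-\xi')/\sqrt2$. Then $S\ge0$ on $W(Df)$ is equivalent to
$$\sum_k\frac{2^{-k}}{r_k}\big(S(z_k)|\xi_k|^2+S(\bar z_k)|\xi_k'|^2\big)+\Lambda D^2U\{\xi,\xi'\}\ge0$$
for all $\xi,\xi'$. Observe that
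$$\frac\Lambda{4n}|\xi_k|^2+c'|\xi_k'|^2\ge\Lambda\sqrt{c'/c_1}\,|\xi_k||\xi_k'|.$$
For small $c_1$, the extra terms in (4.6) thus absorb the first sum in Lemma 4.1(b). It suffices to prove
$$\sum_k2^{-k}\frac{S(z_k^\circ)}{r_k}E_k\ge\frac{Cc_1}{n^2}\min\Big\{\sum_{j>0.9n}2^{-j}E_j,\ 2^nE_0\Big\}.\tag{4.7}$$

Here the curvature of $K$ enters. We have
$$S(z(\omega))=\int_{\omega'}^\omega\big(\cot\varphi(t)-\cot\varphi(\omega')\big)\operatorname{Im}z'(t)\,dt\ge0,$$
and the integrand has constant sign.

*Case 1: $\omega'\le2^{0.85n}\vartheta$.* For $j>0.9n$ we have $\nu_j\ge2^{0.89n}\vartheta$. On $[\nu_j/2,\nu_j]$, the difference of cotangents is at least $c'n/\log N$ by (4.1). Hence $S(z_j^\circ)\ge c''n^{-2}r_j$ for all these $j$, with $c''>0$ absolute.

*Case 2: $\omega'>2^{0.85n}\vartheta$.* Take $\omega=\nu_0\le2^{0.01n}\vartheta$, and keep only the interval $[2^{0.8n-1}\vartheta,2^{0.8n}\vartheta]$. This gives
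$$S(z_0^\circ)\ge c''n^{-2}m(2^{0.8n}\vartheta)\ge c''n^{-2}2^{1.5\cdot0.79n}r_0\ge c''n^{-2}2^nr_0.$$

In both cases, (4.7) holds for small $c_1$. The constraints from the lower arc follow because $W(Df)$ is symmetric about the real axis.

Finally, $r_k\le N^{-3/8}$. Real parts in $W(Df)$ are therefore at most $\mu+2^{Cn}N^{-3/8}$, which tends to $0$. The constraint from the vertical side holds for large $n$, and so $f\in\mathcal F(K)$. □

## 5. Applications

### 5.1. Mixed variational inequalities

Under Condition (iii), problem (1.1) is equivalent to
$$\langle f(x^*),x-x^*\rangle+h(x)-h(x^*)\ge0\qquad(x\in H).$$
This covers convex constraints and $\ell_1$ penalties.

**Corollary 5.1.** *Under Conditions (i)–(iii), and for $0<\gamma\le1/2$, a point with $|x-x^*|\le\gamma|x_0-x^*|$ can be computed using at most*
$$g_K^{-1}\exp\big(C(\log\kappa)^{1/3}(\log\log\kappa)^{2/3}\big)\log(1/\gamma)$$
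*evaluations of $f$ and of the proximal mapping of $h$.*

*Proof.* Start Algorithm 3.1 with $x_{-d}=\dots=x_0$, and run it for $\lceil\delta^{-1}\log(\kappa^C/\gamma)\rceil$ steps. □

This bound counts evaluations only. The algorithm stores $O(\delta^{-1}\log\kappa)$ previous iterates.

### 5.2. The price of nonlinearity

Let $\delta(K)$ be the supremum of the rates of methods (1.2) on $\mathcal F(K)$. Recall that the corresponding supremum for affine mappings is $g_K$.

**Corollary 5.2.** *For all sufficiently large $\kappa$,*
$$c(\log\kappa)^{1/3}\le\sup_K\ \log\frac{g_K}{\delta(K)}\le C(\log\kappa)^{1/3}(\log\log\kappa)^{2/3},$$
*where $K$ ranges over the admissible sets with condition number in $[\kappa_0,\kappa]$.*

*Proof.* For $A=0$, Algorithm 3.1 has the form (1.2), so Theorem 3.1 gives the upper bound. For the lower bound, apply Theorem 4.1 with the largest permitted $n$ for which $K_n$ has condition number at most $\kappa$. □

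## 6. Conclusions

With enough inertial terms, the optimal affine rate extends globally to nonlinear problems, for every admissible numerical range with large $\kappa$, at a loss of at most $\exp((\log\kappa)^{1/3+o(1)})$. For stationary methods the exponent $1/3$ is optimal, however many terms are used.

A factor $(\log\log\kappa)^{2/3}$ remains between the two sides of Corollary 5.2. The upper bound needs strong monotonicity, a known set $K$ and a subdifferential $A$. The lower bound concerns methods (1.2) with arbitrary starting points. It does not cover multi-stage, time-varying or adaptive methods such as that of [18], and whether these can avoid the loss remains open.

## References

[1] Ahlfors, L. V. Untersuchungen zur Theorie der konformen Abbildung und der ganzen Funktionen. *Acta Soc. Sci. Fenn. (N.S.) A* **1** (1930), no. 9.

[2] Alvarez, F.; Attouch, H. An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. *Set-Valued Anal.* **9** (2001), 3–11.

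[3] Azizian, W.; Scieur, D.; Mitliagkas, I.; Lacoste-Julien, S.; Gidel, G. Accelerating smooth games by manipulating spectral shapes. *AISTATS* (2020); arXiv:2001.00602.

[4] Boczar, R.; Lessard, L.; Recht, B. Exponential convergence bounds using integral quadratic constraints. *IEEE Conf. Decision and Control* (2015).

[5] Caffarelli, L.; Silvestre, L. An extension problem related to the fractional Laplacian. *Comm. Partial Differential Equations* **32** (2007), 1245–1260.

[6] Chen, C.; Epperly, E. N. W.; Mahoney, M. W.; Meyer, R. A.; Urschel, J. A new angle on matrix-vector complexity. arXiv:2611.31955 (2026).

[7] Eiermann, M.; Niethammer, W.; Varga, R. S. A study of semiiterative methods for nonsymmetric systems of linear equations. *Numer. Math.* **47** (1985), 505–533.

[8] Goujaud, B.; Taylor, A.; Dieuleveut, A. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291 (2023).

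[9] Lee, J.; Ryu, E. K.; Yun, C. Nesterov acceleration with operator decomposition. arXiv:2604.11105 (2026).

[10] Lessard, L.; Recht, B.; Packard, A. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.* **26** (2016), 57–95.

[11] Malitsky, Y.; Tam, M. K. A forward-backward splitting method for monotone inclusions without cocoercivity. *SIAM J. Optim.* **30** (2020), 1451–1472.

[12] Megretski, A.; Rantzer, A. System analysis via integral quadratic constraints. *IEEE Trans. Automat. Control* **42** (1997), 819–830.

[13] Nesterov, Y. *Introductory Lectures on Convex Optimization.* Kluwer, 2004.

[14] Niethammer, W.; Varga, R. S. The analysis of $k$-step iterative methods for linear systems from summability theory. *Numer. Math.* **41** (1983), 177–206.

[15] Polyak, B. T. Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.* **4** (1964), no. 5, 1–17.

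[16] Sarlette, A. Adding a single state memory optimally accelerates symmetric linear maps. arXiv:1412.0402 (2014).

[17] Shugart, H.; Altschuler, J. M. Min-max optimization is strictly easier than variational inequalities. arXiv:2511.03052 (2025).

[18] Suantai, S.; Cholamjiak, P.; Inkrong, P.; Kesornprom, S. A fast contraction algorithm using two inertial extrapolations for variational inclusion problem and data classification. *Carpathian J. Math.* **40** (2024), no. 3, 737–752.

[19] Zames, G.; Falb, P. L. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control* **6** (1968), 89–108.
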